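\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amsmath}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\Ht}{\mathop{\rm ht}\nolimits}
\newcommand{\rk}{\mathop{\rm rk}\nolimits}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]%
{\begin{trivlist}\item[]{\bf #1:}\nopagebreak[4]}%
{\mbox{}\hfill$\Box$\end{trivlist}}

\title{Correctly Rounding Almost All Integer Powers\\of a Fixed Number in Every Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
Let $x$ be a fixed positive rational number that is not a power of $2$. We show
that for all exponents $n$ outside a set of density zero, and simultaneously in
every precision $p$, the chain of identical bits after the rounding bit of $x^n$
has length at most $\eps p+\omega(n)$, exact cases excepted. Here $\eps>0$ is
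arbitrary and $\omega$ tends to infinity as slowly as we wish. The bound given by
linear forms in logarithms is of order $p\log n$. It follows that, for a fixed
floating-point number $x$ and almost all $n$, double-word binary powering rounds
the inexact cases correctly without any extended format, as soon as
$p\geq(1+\eps)\log_2n$. We also bound the number of hard exponents in a single
precision. The results are asymptotic, and do not bound the worst case over all
$x$.
\end{abstract}

\section{Introduction}

This paper is about the accuracy needed to round $x^n$ correctly. The radix is $2$
throughout, and the exponent range is unbounded, so that only significands matter.
We write $\|t\|$ for the distance from $t$ to the nearest integer, $\log$ for the
natural logarithm, and
\[
\sigma(z)=z/2^{\lfloor\log_2z\rfloor}\in[1,2)
\]
for the significand of $z>0$. A property holds for \emph{almost all} $n$ if the
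positive integers for which it fails have natural density zero.

A number $z>0$ is a \emph{breakpoint} in precision $p$ if $2^p\sigma(z)$ is an
integer. The breakpoints, also called exact cases, are the precision-$p$ numbers
and the midpoints between them. Each of the four usual rounding functions is
constant between two consecutive breakpoints. We put
\[
\ell_p(z)=-\log_2\|2^p\sigma(z)\|
\]
if $z$ is not a breakpoint, and $\ell_p(z)=0$ if it is. In the first case, the
chain of identical bits that follows the rounding bit of $z$ has a length between
$\ell_p(z)-1$ and $\ell_p(z)$, and about $p+\ell_p(z)$ correct bits are enough to
round $z$.

Approximating $x^n$ is well understood. The algorithm LogPower of Kornerup,
Lef\`evre and Muller~\cite{KLM07} performs binary powering on pairs of
floating-point numbers, with $\mathcal O(\log n)$ operations and a fused
multiply-add. Its error is bounded as follows.

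\begin{theorem}[Theorems 3 and 4 of~\cite{KLM07}]
\label{thm-logpower}
Let $x>0$ be a floating-point number of precision $q\geq5$. When run in precision
$q$, LogPower returns a pair $(h,l)$ such that
\[
(1-7\cdot2^{-2q})^{n-1}\leq\frac{h+l}{x^n}\leq(1+7\cdot2^{-2q})^{n-1}.
\]
\end{theorem}

To choose $q$, one needs a bound on $\ell_p(x^n)$. This is the table maker's
dilemma for integer powers. In~\cite{KLM07} it is settled by a computer search for
$p=53$ and $3\leq n\leq145$, and the range is enlarged to $n\leq733$
in~\cite{KLLLM10}. For larger $n$, the authors of~\cite{KLM07} rely on
probabilistic arguments to predict that the chains remain short. The recent
algorithms of~\cite{HJZ23} for the general power function are likewise correct
subject to knowing the hardest cases. For a fixed function and a varying argument,
the probabilistic model has been partly justified by exponential
sums~\cite{BHR17}.

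We fix $x$ instead, and let both $n$ and $p$ vary. This is the situation of a
multiple-precision library that computes powers of $10$, for instance.
Table~\ref{table-bounds} lists the known bounds.
\begin{itemize}
\item Counting the bits of the exact result gives $\mathcal O(n)$. This is the
  Liouville-type argument used for algebraic functions in~\cite{LM01}.
\item Mahler's argument~\cite{Mah57}, based on Ridout's theorem~\cite{Rid57},
  gives $o(n)$; see also~\cite[Lemma~4.1]{DS25}. This is useful only when $p$ is
  comparable to $n$.
\item Baker's theory~\cite{Bak73} gives $\mathcal O(p\log(3+n/p))$. Estimates of
  this kind underlie the work of Stewart~\cite{Ste80}, and more recently of
  Stephan~\cite{Ste26}, on the digits of powers.
\end{itemize}
The recent sharp measures for linear forms in logarithms~\cite{Chu26} concern
fixed rational numbers and have ineffective constants, whereas the nearest
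breakpoint changes with $n$ and $p$. The equidistribution of $n\log_2x$ modulo $1$
only describes about $\log_2n$ leading bits of $x^n$. When $p$ is much larger than
$\log n$ and much smaller than $n$, we know of no earlier bound $o(p)$, even for
almost all $n$.

\begin{table}[h]
\[
\begin{array}{|l|l|l|}
\hline
\mbox{Method}&\mbox{Bound on }\ell_p(x^n)\mbox{, for all }p&\mbox{Exponents}\\
\hline\hline
\mbox{Liouville}&\mathcal O(n)&\mbox{all}\\ \hline
\mbox{Ridout, Mahler}&o(n)&\mbox{all}\\ \hline
\mbox{Baker}&\mathcal O(p\log(3+n/p))&\mbox{all}\\ \hline
\mbox{Theorem~\ref{thm-main}}&\eps p+\omega(n)&\mbox{almost all}\\ \hline
\end{array}
\]
\caption{Bounds on the chain after the rounding bit of $x^n$, for a fixed positive
floating-point number $x$ that is not a power of $2$.}
\label{table-bounds}
\end{table}

Our main result is that, for almost all $n$, the number of extra bits is an
arbitrarily small fraction of $p$, up to the term $\omega(n)$. One chain of length
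$\eps p$ is far too short to contradict Baker's estimate. We therefore combine
many hard exponents, and construct from them an algebraic approximation to
$\sigma(x^d)$, for a single $d$, whose height is small enough for the estimate to
apply.

Several steps use classical ideas. The vanishing of integer determinants built
from nearly integral powers goes back to Pisot~\cite{Pis38}. Shift matrices are
extracted from a Hankel matrix of finite rank as in~\cite{Fli74}. We also use
Szemer\'edi's cube lemma~\cite{Sze69}, and a pigeonhole argument of the kind used
in~\cite{CRS07}. The step that we believe to be new is Lemma~\ref{lem-cube}, which
reduces the height of the approximation.

\section{The three bounds}

The first bound covers all precisions at once.

\begin{theorem}[All precisions]
\label{thm-main}
Let $x>0$ be a rational number that is not a power of $2$. Let $\eps>0$, and let
$\omega(n)\to\infty$. Then, for almost all $n$,
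\[
\ell_p(x^n)\leq\eps p+\omega(n)\qquad\mbox{for every }p\geq1.
\]
\end{theorem}

\noindent\textbf{Notes:}
\begin{enumerate}
\item The function $\omega$ cannot be replaced by a constant, since $n\log_2x$ is
  equidistributed modulo $1$.
\item Some exponents must be excluded if $\omega(n)=o(\log n)$. By Dirichlet's
  theorem, $\ell_1(x^n)\geq\log_2n-\mathcal O(1)$ for infinitely many $n$.
\item The statement is false for the golden ratio $\varphi$. Indeed,
  $\|\varphi^n\|=\varphi^{-n}$ for $n\geq2$, so that $\ell_p(\varphi^n)\geq p$ for
  $p=\lfloor n\log_2\varphi\rfloor$.
\end{enumerate}

The other two bounds count the exceptions in a single precision. We say that $z$
is \emph{$(p,\eps)$-hard} if
\[
\|2^p\sigma(z)\|\leq2^{-\eps p}.
\]
Breakpoints are hard according to this definition. Both theorems allow an
arbitrary factor $\xi$, so they apply to any interval of exponents, positive or
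negative.

\begin{theorem}[One precision, fixed $x$]
\label{thm-alg}
Let $x>0$ be an algebraic number with $\log_2x$ irrational, and let $0<\eps\leq1$.
There are constants $c>0$ and $R_0$, depending only on $x$ and $\eps$, with the
following property. If $p$ and $R$ are integers with $R_0\leq R\leq2^{cp}$, and
$\xi>0$ is real, then the proportion of $(p,\eps)$-hard numbers among
$\xi x,\xi x^2,\ldots,\xi x^{pR}$ is at most
\[
R^{-c/\log\log R}.
\]
\end{theorem}

The interval must be long compared with $p$: the first $\lfloor p/2\rfloor$ powers
of $3$ are all breakpoints. In the last bound the constants do not depend on $x$,
which may therefore be a precision-$p$ number.

\begin{theorem}[One precision, variable $x$]
\label{thm-unif}
Let $0<\eps\leq1$. There are constants $c>0$ and $p_0$, depending only on $\eps$,
with the following property. Let $p\geq p_0$ and $L\geq1$ be integers, and let
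$x,\xi>0$ be real numbers. Assume that
\begin{equation}
\label{eq-hyp}
|x^d2^{-f}-1|>2^{-\eps p/3}\qquad\mbox{for all integers $f$ and $1\leq d\leq L$.}
\end{equation}
Then the proportion of $(p,\eps)$-hard numbers among
$\xi x,\xi x^2,\ldots,\xi x^L$ is at most
\[
8L^{-c/\log_2p}.
\]
\end{theorem}

\noindent\textbf{Notes:}
\begin{enumerate}
\item For $L=p^A$ the proportion is at most $8\cdot2^{-cA}$. So a range of
  exponents that is polynomial in $p$ is enough to make hard cases rare.
\item Some condition like~(\ref{eq-hyp}) is needed. For $x=1+2^{1-p}$ and
  $p\geq2$, the binomial expansion shows that $x^n$ is $(p,\eps)$-hard whenever
  $1\leq n\leq2^{(1-\eps)p/2-1}$.
\item For each $d$, the numbers $x\in[1,2)$ that violate~(\ref{eq-hyp}) lie in
  $d+1$ intervals of length $\mathcal O(2^{-\eps p/3}/d)$. Hence only
  $\mathcal O(L^2+L\,2^{(1-\eps/3)p})$ of the $2^{p-1}$ significands are excluded.
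\end{enumerate}

\section{Analysis of the hard exponents}

We denote by $\Ht(\alpha)$ the absolute logarithmic Weil height of an algebraic
number $\alpha\in\mathbb C$. The following facts are standard
\cite[Chapter~1]{BG06}.
\begin{itemize}
\item We have $\Ht(\alpha\beta)\leq\Ht(\alpha)+\Ht(\beta)$,
  $\Ht(\alpha\pm\beta)\leq\Ht(\alpha)+\Ht(\beta)+\log2$, and
  $\Ht(\alpha^m)=|m|\Ht(\alpha)$ for $\alpha\neq0$ and $m\in\mathbb Z$.
\item A root of a nonzero integer polynomial $\sum a_iX^i$ has height at most
  $\log\sum|a_i|$.
\item (Liouville) If $\alpha\neq0$ has degree at most $D$, then
  $|\alpha|\geq e^{-D\Ht(\alpha)}$.
\item (Northcott, Kronecker) There are finitely many algebraic numbers of bounded
  degree and height. The nonzero ones of height $0$ are the roots of unity.
\item If $\alpha\neq0$ lies in a number field, let $\lambda_v(\alpha)$ be
  $\log|\alpha|_v$, weighted by the local degree at the place $v$ divided by the
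  degree of the field. Then
  $\lambda_v(\alpha\beta)=\lambda_v(\alpha)+\lambda_v(\beta)$ and
  \begin{equation}
  \label{eq-norm}
  2\Ht(\alpha)=\sum_v|\lambda_v(\alpha)|.
  \end{equation}
\end{itemize}
Suppose that $\beta\neq0$ is algebraic and that no $\beta^m$ with $m\geq1$ is an
integer power of $2$. By the theorems of Northcott and Kronecker, the vectors
$(\lambda_v(\beta))_v$ and $(\lambda_v(2))_v$ generate a discrete group of
rank~$2$. They are thus linearly independent over $\mathbb R$, and there is
$c_\beta>0$ such that
\begin{equation}
\label{eq-indep}
\Ht(\beta^d2^f)\geq c_\beta|d|\qquad\mbox{for all }d,f\in\mathbb Z.
\end{equation}

We also need two deeper results. The first is the theorem of~\cite{Bak73} for
three logarithms, one of which has coefficient $-1$, with its parameter $\delta$
equal to $1/(3+B/H)$.

\begin{theorem}[Baker~\cite{Bak73}]
\label{thm-baker}
Let $x>0$ be algebraic and let $D\geq1$. There is a constant $C=C(x,D)$ with the
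following property. Let $\beta\neq0$ be algebraic of degree at most $D$, let
$H\geq\max(\Ht(\beta),1)$, and let $d,f$ be integers of absolute value at most
$B$. If $\Lambda=d\log x-f\log2-\log\beta$, with principal logarithms, is not
zero, then
\[
\log|\Lambda|\geq-CH\log(3+B/H).
\]
\end{theorem}

\begin{theorem}[Ridout~\cite{Rid57}, in the form of Corollary 1 of~\cite{Eve84}]
\label{thm-ridout}
Let $S$ be a finite set of primes, and let $0\leq\mu<1$. For an integer $a\neq0$,
let $a^*$ be the largest divisor of $|a|$ that has no prime factor in $S$. There
are only finitely many triples of nonzero coprime integers such that
\[
a_1+a_2+a_3=0\qquad\mbox{and}\qquad a_1^*a_2^*a_3^*\leq2\max_i|a_i|^\mu.
\]
\end{theorem}

\subsection{Cubes of hard exponents}

In this subsection and the next, $x$ and $\xi$ are arbitrary positive real
numbers. We fix $0<\eps\leq1$ and set
\[
r=\lceil2/\eps\rceil,\qquad\kappa=\frac{\eps}{24r^4},\qquad
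m=\lceil(4r/\kappa)^2\rceil,\qquad k=r^2m.
\]
The precision $p$ is assumed to be large enough in terms of $\eps$ alone, and we
put $\theta=2^{-\eps p/2}$. An exponent $n$ is called \emph{hard} if $\xi x^n$ is
$(p,\eps)$-hard. An integer $d\geq1$ is called \emph{special} if there is an
algebraic number $\alpha\in\mathbb C$ such that
\[
\deg\alpha\leq r,\qquad\Ht(\alpha)\leq\kappa p,\qquad
|\sigma(x^d)-\alpha|\leq\theta.
\]

A hard exponent gives an approximation whose accuracy barely exceeds its height.
A special integer gives one whose accuracy exceeds its height by a large factor.
The next lemma passes from the first kind to the second.

\begin{lemma}
\label{lem-cube}
Let $d_1,\ldots,d_k$ be positive integers. If $n_0+\sum_{i\in I}d_i$ is hard for
every $I\subseteq\{1,\ldots,k\}$, then one of the $d_i$ is special.
\end{lemma}

\begin{proof}
Put $\gamma_i=\sigma(x^{d_i})$, $\eta=2^{k-\eps p}$, and
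\[
z_I=2^p\sigma(\xi x^{n_0})\prod_{i\in I}\gamma_i.
\]
A product of at most $k+1$ significands is $2^t$ times a significand, for some
integer $t$ with $0\leq t\leq k$. Hence $2^p\leq z_I<2^{p+k+1}$, and the
hypothesis provides integers $Y_I\geq1$ with $|z_I-Y_I|\leq\eta$.

\medskip\noindent\emph{Step 1: the ranks are bounded.}
For disjoint subsets $U,V$ of $\{1,\ldots,k\}$, let $\rk(U,V)$ be the rank of the
matrix $(Y_{I\cup I'})$, whose rows are indexed by the sets $I\subseteq U$ and
whose columns are indexed by the sets $I'\subseteq V$. This matrix is the sum of
$(z_{I\cup I'})$, which has rank one, and of a matrix with entries at most $\eta$
in absolute value. Expand a minor of order $r+1$ by multilinearity in its columns.
Every term with two or more columns from the rank-one matrix vanishes. So the
minor is at most
\[
(r+1)!\left(\eta^{r+1}+(r+1)2^{p+k+1}\eta^r\right)
\]
in absolute value. Since $\eta^r\leq2^{kr-2p}$, this is less than $1$ for large
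$p$. The minor is an integer, so it is zero. Thus $\rk(U,V)\leq r$.

\medskip\noindent\emph{Step 2: the rank stabilizes.}
Split $\{1,\ldots,k\}$ into $r$ groups of $rm$ elements. Start with
$U=V=\emptyset$, for which the rank is $1$, and examine the groups in turn. If the
current group $W$ has a partition $W=W'\cup W''$ such that
$\rk(U\cup W',V\cup W'')>\rk(U,V)$, replace $(U,V)$ by $(U\cup W',V\cup W'')$ and
go on. Otherwise stop. By Step~1 there cannot be $r$ replacements. We therefore
obtain pairwise disjoint sets $U,V,W$, with $|W|=rm$, and an integer
$1\leq\rho\leq r$, such that
\begin{equation}
\label{eq-stable}
\rk(U\cup W',V\cup W'')=\rk(U,V)=\rho
\end{equation}
for every partition $W=W'\cup W''$.

\medskip\noindent\emph{Step 3: commuting matrices.}
Choose $U_1,\ldots,U_\rho\subseteq U$ and $V_1,\ldots,V_\rho\subseteq V$ such that
the matrix $(Y_{U_a\cup V_b})$ is nonsingular. For $I\subseteq W$, define
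\[
M_I=(Y_{U_a\cup V_b\cup I})_{1\leq a,b\leq\rho},\qquad Q_I=M_\emptyset^{-1}M_I.
\]
Let $I,I'\subseteq W$ be disjoint. Applying~(\ref{eq-stable}) with $W''=I'$, we
see that
\[
\begin{pmatrix}M_\emptyset&M_{I'}\\M_I&M_{I\cup I'}\end{pmatrix}
\]
has rank $\rho$. Hence $M_{I\cup I'}=M_IM_\emptyset^{-1}M_{I'}$, that is,
$Q_{I\cup I'}=Q_IQ_{I'}$. The left-hand side is symmetric in $I$ and $I'$. So the
rational matrices $Q_i=Q_{\{i\}}$, $i\in W$, commute, and
$Q_I=\prod_{i\in I}Q_i$.

Every eigenvalue of $Q_I$ is a root of the nonzero integer polynomial
$\det(M_I-XM_\emptyset)$. The absolute values of its coefficients add up to at
most $r!\,2^{r(p+k+3)}$, which is at most $e^{rp}$ for large $p$. Thus all the
eigenvalues of all the $Q_I$ have degree at most $r$ and height at most $rp$.

\medskip\noindent\emph{Step 4: eigenvalues close to the $\gamma_i$.}
Let $i\in W$. Since $z_{I\cup\{i\}}=\gamma_iz_I$ for $i\notin I$, the entries of
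$M_{\{i\}}-\gamma_iM_\emptyset$ are at most $3\eta$ in absolute value. As
$|\det M_\emptyset|\geq1$, we get
\[
|\det(Q_i-\gamma_i\,\mathrm{Id})|\leq\rho!\,(3\eta)^\rho\leq(3r\eta)^\rho.
\]
So some eigenvalue of $Q_i$ is within $3r\eta\leq\theta$ of $\gamma_i$.

Put the commuting matrices $Q_i$ simultaneously in triangular form over
$\mathbb C$. There are at most $r$ diagonal positions and $rm$ indices. Hence, for
one of the positions, there is a set $W_0\subseteq W$ of $m$ indices such that the
entry $\alpha_i$ of $Q_i$ in that position satisfies
\[
|\gamma_i-\alpha_i|\leq\theta\qquad(i\in W_0).
\]
These $\alpha_i$ are nonzero. For $I\subseteq W_0$, the product
$\prod_{i\in I}\alpha_i$ is an eigenvalue of $Q_I$, and so has height at most
$rp$.

\medskip\noindent\emph{Step 5: one eigenvalue has small height.}
Let $s_i=\pm1$, $i\in W_0$, be independent uniform signs. For real numbers $t_i$,
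the sum $X=\sum s_it_i$ satisfies $\mathbb EX^4\leq3(\mathbb EX^2)^2$. The
inequalities of H\"older and Cauchy--Schwarz then give Khintchine's inequality
\[
\mathbb E|X|\geq\Bigl(\tfrac13\sum t_i^2\Bigr)^{1/2}
\geq\frac1{\sqrt{3m}}\sum|t_i|.
\]
Take $t_i=\lambda_v(\alpha_i)$ in a number field containing all the $\alpha_i$,
and sum over $v$. By~(\ref{eq-norm}),
\[
\frac1{\sqrt{3m}}\sum_{i\in W_0}\Ht(\alpha_i)
\leq\mathbb E\,\Ht\Bigl(\prod_{i\in W_0}\alpha_i^{s_i}\Bigr)\leq2rp,
\]
because each signed product is the quotient of two of the products in Step~4.
Hence some $i\in W_0$ satisfies
$\Ht(\alpha_i)\leq2\sqrt3\,rp/\sqrt m\leq\kappa p$, and this $d_i$ is special.
\end{proof}

\subsection{Special integers}

Let $L\geq1$. We denote by $\delta$ the proportion of hard exponents in
$\{1,\ldots,L\}$, and by $\delta^*$ the proportion of special integers in the same
set.

\begin{lemma}
\label{lem-density}
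We have $\delta\leq4\max(\delta^*,1/L)^{2^{-k}}$.
\end{lemma}

\begin{proof}
Suppose not, so that $\Delta=(\delta/4)^{2^k}$ exceeds both $\delta^*$ and $1/L$.
Put $\delta_i=4(\delta/4)^{2^i}$. Then $\delta_{i+1}=\delta_i^2/4$, and
$\delta_i\geq4\sqrt\Delta\geq6\Delta$ for $i<k$.

Let $\mathcal N_0$ be the set of hard exponents in $\{1,\ldots,L\}$. Assume that
$i<k$ and that we have a set $\mathcal N_i\subseteq\{1,\ldots,L\}$ with
$\nu\geq\delta_iL$ elements. The number of pairs $n<n'$ in $\mathcal N_i$ whose
difference is not special is at least
\[
\frac{\nu(\nu-1)}2-\nu\Delta L\geq\frac{\nu(\nu-3\Delta L)}2\geq\frac{\nu^2}4.
\]
So some non-special $d_{i+1}$ is the difference of at least
$\nu^2/(4L)\geq\delta_{i+1}L$ pairs. The set
\[
\mathcal N_{i+1}=\{n\in\mathcal N_i:\ n+d_{i+1}\in\mathcal N_i\}
\]
has at least $\delta_{i+1}L$ elements. After $k$ steps, any $n_0\in\mathcal N_k$
contradicts Lemma~\ref{lem-cube}.
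\end{proof}

If there are many special integers, the height can be divided by a further factor
$J$, which need not be bounded.

\begin{lemma}
\label{lem-doubling}
Let $j,s\geq1$ be integers, let $J=2^j$, and assume that
\[
\delta^*>2(Js/L)^{1/(j+1)}.
\]
Then there are integers $d,f,F$, with $s\leq d\leq L/J$, and a nonzero algebraic
number $\beta$ of degree at most $r^2$, such that $w=x^d2^{-f}$ lies in $(1/2,2)$
and
\[
|w-\beta|\leq4\theta,\qquad\Ht(\beta^J2^F)\leq2\kappa p,\qquad
\Ht(\beta)\leq\frac{2\kappa p}J+2\log2.
\]
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the set of special integers in $\{1,\ldots,L\}$. For each
$u\in\mathcal S$, choose an algebraic number $\alpha(u)$ as in the definition.
Consider the translates
\[
\mathcal S^{j+1}+ts\,(1,2,4,\ldots,2^j),\qquad t=0,1,\ldots,\lfloor L/(Js)\rfloor.
\]
They are contained in $\{1,\ldots,2L\}^{j+1}$, and their cardinalities add up to
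more than $(L/(Js))(\delta^*L)^{j+1}>(2L)^{j+1}$. So two of them meet. This gives
an integer $d$ with $s\leq d\leq L/J$, and elements $u_i,v_i\in\mathcal S$, such
that
\[
2^id=u_i-v_i\qquad(0\leq i\leq j).
\]
Put
\[
w_i=\frac{\sigma(x^{u_i})}{\sigma(x^{v_i})},\qquad
\beta_i=\frac{\alpha(u_i)}{\alpha(v_i)}.
\]
Then $1/2<w_i<2$, $\Ht(\beta_i)\leq2\kappa p$, and
$|w_i-\beta_i|\leq3\theta/(1-\theta)\leq4\theta$. Since $w_i$ is $x^{2^id}$ times
a power of $2$, we have $w_{i+1}=2^{g_i}w_i^2$ for an integer $g_i$ with
$|g_i|\leq2$. It follows that
\[
|\beta_{i+1}-2^{g_i}\beta_i^2|\leq100\,\theta=100\cdot2^{-\eps p/2}.
\]
The number on the left has degree at most $r^4$ and height at most
$6\kappa p+3\log2$. If it were nonzero, Liouville's inequality would bound its
modulus from below by $2^{-3r^4}e^{-\eps p/4}$. This is impossible for large $p$,
because $\frac12\log2>\frac14$.

Hence $\beta_{i+1}=2^{g_i}\beta_i^2$ for $0\leq i<j$, and so
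$\beta_j=\beta_0^J2^F$ for an integer $F$ with $|F|\leq2J$. In particular
$J\Ht(\beta_0)\leq2\kappa p+2J\log2$. We take $w=w_0$ and $\beta=\beta_0$.
\end{proof}

When the conclusion of Lemma~\ref{lem-doubling} holds, the segment from $w$ to
$\beta$ lies in the half-plane $\mathrm{Re}\,z\geq1/4$. Therefore
\begin{equation}
\label{eq-close}
|w/\beta-1|\leq16\theta,\qquad|\log w-\log\beta|\leq16\theta.
\end{equation}
When its hypothesis fails, we have $\delta^*\leq4(s/L)^{1/(j+1)}$, since
$J^{1/(j+1)}<2$. The same bound holds for $1/L$, so Lemma~\ref{lem-density} gives
\begin{equation}
\label{eq-count}
\delta\leq8\,(s/L)^{2^{-k}/(j+1)}.
\end{equation}
It thus suffices to find $J$ and $s$ for which the conclusion of
Lemma~\ref{lem-doubling} is impossible.

\subsection{Hard exponents in one precision}

\begin{proof}[Proof of Theorem~\ref{thm-alg}]
Let $K\geq1$ be a constant, to be chosen in terms of $x$ and $\eps$. We take
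$c=\min(1/(4K),2^{-k-2})$, and then $R_0$ large enough. The inequalities
$R_0\leq R\leq2^{cp}$ force $p$ to be large as well.

Put $L=pR$ and $s=p$, and let $J=2^j$ satisfy $K\log R\leq J<2K\log R$. Our choice
of $c$ ensures that $H=p/J$ is at least $2$. Suppose that the conclusion of
Lemma~\ref{lem-doubling} holds. Then
\[
\Ht(\beta)\leq2\kappa H+2\log2\leq H.
\]
On the other hand, (\ref{eq-indep}) gives $\Ht(w)\geq c_xd\geq c_xp$, which
exceeds $H$ when $R$ is large. So $w\neq\beta$, and
\[
\Lambda=\log w-\log\beta=d\log x-f\log2-\log\beta
\]
is not zero. We have $d\leq L/J=RH$ and $|f|\leq d\,|\log_2x|+1$.
Theorem~\ref{thm-baker} therefore gives
\[
\log|\Lambda|\geq-C_1H\log R\geq-C_1p/K,
\]
where $C_1$ depends only on $x$ and $r$. By~(\ref{eq-close}),
$\log|\Lambda|\leq-\eps p/4$ for large $p$. Choosing $K>4C_1/\eps$, we get a
contradiction.

Hence~(\ref{eq-count}) holds, with $s/L=1/R$. For large $R$ we have
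$j+1\leq\log_2(4K\log R)\leq2\log\log R$, and so
\[
\delta\leq8R^{-2^{-k-1}/\log\log R}\leq R^{-c/\log\log R}.
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-unif}]
The set of nonzero algebraic numbers of degree at most $r^2$ and height at most
$2$ is finite. Each of its elements $\beta$ either satisfies~(\ref{eq-indep}) for
some $c_\beta>0$, or has a power $\beta^{m_\beta}$, with $m_\beta\geq1$, that is
an integer power of $2$. Choose $K\geq1$, depending only on $\eps$, such that
$Kc_\beta>2\kappa$ in the first case and $K\geq m_\beta$ in the second.

Put $s=1$, and let $J=2^j$ satisfy $Kp\leq J<2Kp$. Suppose that the conclusion of
Lemma~\ref{lem-doubling} holds. Then $\Ht(\beta)\leq2\kappa+2\log2\leq2$, so
$\beta$ belongs to our finite set. The first case would give
\[
\Ht(\beta^J2^F)\geq c_\beta Kp>2\kappa p,
\]
which is false. Thus $\beta^{m_\beta}=2^{f'}$ for some integer $f'$.
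By~(\ref{eq-close}), for large $p$,
\[
|x^{dm_\beta}2^{-fm_\beta-f'}-1|=|(w/\beta)^{m_\beta}-1|
\leq(1+16\theta)^K-1\leq2^{-\eps p/3}.
\]
Since $1\leq dm_\beta\leq LK/J\leq L$, this contradicts~(\ref{eq-hyp}).

Hence~(\ref{eq-count}) holds, with $s=1$. For $p\geq4K$ we have
$j+1\leq2\log_2p$, and the theorem follows with $c=2^{-k-1}$.
\end{proof}

\subsection{Hard exponents in all precisions}

From now on, $x>0$ is a rational number that is not a power of $2$, so that
$\log_2x$ is irrational. Theorem~\ref{thm-alg} says nothing when $n/p$ is bounded.
In that range, Mahler's argument~\cite{Mah57} applies to every exponent. We
include it for completeness.

\begin{lemma}
\label{lem-mahler}
Let $0<\eps\leq1$ and $T\geq1$. There is a constant $p_1$ such that
$\ell_p(x^n)\leq\eps p$ whenever $p\geq p_1$ and $1\leq n\leq Tp$.
\end{lemma}

\begin{proof}
Write $x$ as a power of $2$ times $u/v$, with $u$ and $v$ odd and coprime. Let $S$
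be the set of prime factors of $2uv$. For $n\leq Tp$, write $2^p\sigma(x^n)=a/b$
in lowest terms. All prime factors of $ab$ are in $S$. Since $a/b\geq1$, we have
$b\leq\max(u,v)^n$, and hence $a\leq2^{C_2p}$ with $C_2=2+T\log_2\max(u,v)$.

Assume that $\ell_p(x^n)>\eps p$. Let $Y$ be an integer nearest to $a/b$, and put
$D=a-bY$. Then $1\leq Y\leq2a/b$ and $0<|D|<b\,2^{-\eps p}$. With $t=\gcd(a,Y)$,
the integers $a/t$, $-bY/t$ and $-D/t$ are nonzero and coprime, and add up to
zero. The product of their parts prime to $S$ is at most
\[
\frac{Y|D|}{t^2}\leq2\,\frac at\,2^{-\eps p}
\leq2\left(\frac at\right)^{1-\eps/C_2}.
\]
By Theorem~\ref{thm-ridout} there are only finitely many such triples, and so only
finitely many possible values of $|D|/a$. Since $0<|D|/a<2^{-\eps p}$, the
precision $p$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
We may assume that $\eps\leq1$ and $\omega\geq0$. Fix a large integer $T$. We
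bound the upper density of the set of $n$ such that
$\ell_p(x^n)>\eps p+\omega(n)$ for some $p$, distinguishing three ranges of $p$.

\medskip\noindent\emph{Small precisions: $p<T$.}
For fixed $p$ and $t$, the numbers $y\in[0,1)$ with $\|2^{p+y}\|\leq2^{-t}$ form a
finite union of intervals of total length $\mathcal O(2^{-t})$. The sequence
$\log_2\sigma(x^n)$ is equidistributed in $[0,1)$, and $\omega(n)$ eventually
exceeds any $t$. So each of these finitely many precisions contributes a set of
density zero.

\medskip\noindent\emph{Large precisions: $p>n/T$.}
By Lemma~\ref{lem-mahler}, only finitely many $n$ arise.

\medskip\noindent\emph{Intermediate precisions: $T\leq p\leq n/T$.}
Let $n\leq N$, and let $\mathcal P$ be the set of the integers
$\lceil(1+\eps/4)^i\rceil$, $i\geq0$. If $T\geq4/\eps$, there is $P\in\mathcal P$
with $p\leq P\leq(1+\eps/2)p$. If $\ell_p(x^n)>\eps p$, then
\[
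\|2^P\sigma(x^n)\|\leq2^{P-p}2^{-\eps p}\leq2^{-\eps p/2}\leq2^{-\eps P/4}.
\]
Thus $x^n$ is $(P,\eps/4)$-hard for some $P\in\mathcal P$ with $T\leq P\leq2N/T$.

For such a $P$, put $R=\min(P,\lceil N/P\rceil)$, so that $R\geq T/2$ and
$PR\leq2N$. Cover $\{1,\ldots,N\}$ by intervals of $PR$ integers, of total length
at most $3N$. If $T$ is large, Theorem~\ref{thm-alg} applies to each interval,
with $\eps/4$ in place of $\eps$, and $R^{-c/\log\log R}\leq(\log R)^{-2}$. So the
number of $n\leq N$ for which $x^n$ is $(P,\eps/4)$-hard is at most
\[
\frac{3N}{(\log R)^2}\leq3N\left(\frac1{(\log P)^2}+\frac1{(\log(N/P))^2}\right).
\]
Every interval $[t,2t]$ contains $\mathcal O(1/\eps)$ elements of $\mathcal P$,
and both $P$ and $N/P$ are at least $T/2$. Summing over $P$, we obtain
$\mathcal O(N/(\eps\log T))$ exponents, with an absolute implied constant.

\medskip
The exceptional set therefore has upper density $\mathcal O(1/(\eps\log T))$. This
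set does not depend on $T$, and $T$ is arbitrarily large, so its density is zero.
\end{proof}

\section{Correct rounding}

We return to algorithm LogPower, run in precision $q$. We assume that the exact
sum $h+l$ of its output is rounded once to the target precision $p$.

\begin{theorem}
\label{thm-round}
Let $x>0$ be a fixed binary floating-point number that is not a power of $2$. Let
$\eps>0$ and $\omega(n)\to\infty$. For almost all $n$, the following holds for
every precision $p$ in which $x^n$ is not a breakpoint. If
\begin{equation}
\label{eq-q}
2q\geq(1+\eps)p+\log_2n+\omega(n),
\end{equation}
then $h+l$ and $x^n$ round to the same precision-$p$ number, in each of the four
rounding modes. The same conclusion holds with $q=p$ whenever
$p\geq(1+\eps)\log_2n$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm-main} with $\omega-5$ in place of $\omega$, and let $n$ be
large and not exceptional. By~(\ref{eq-q}), we have $q\geq5$, the number $x$ is
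representable in precision $q$, and $7n2^{-2q}\leq1$. By
Theorem~\ref{thm-logpower}, the relative error of $h+l$ is at most $14n2^{-2q}$.
After scaling by $2^{-\lfloor\log_2x^n\rfloor}$, the absolute error is less than
\[
n2^{5-2q}\leq2^{-p}\,2^{-\eps p-(\omega(n)-5)}\leq2^{-p}\,\|2^p\sigma(x^n)\|.
\]
So $h+l$ and $x^n$ lie strictly between the same two consecutive breakpoints.

For the last assertion, choose $\eps'>0$ with $(1-\eps')(1+\eps)>1$. For large
$n$, the conditions $q=p\geq(1+\eps)\log_2n$ imply~(\ref{eq-q}) with $\eps'$ and
$\sqrt{\log n}$ in place of $\eps$ and $\omega(n)$.
\end{proof}

An implementation that must be correct for every $n$ can increase its working
precision until the rounding is decided, as in Ziv's strategy~\cite{Ziv91}. One
may then fear that a few very long chains dominate the average number of bits
needed. This does not happen, even over short ranges of exponents.

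\begin{theorem}
\label{thm-mean}
Let $x>0$ be a rational number that is not a power of $2$, and let $\eps>0$. There
are constants $c>0$ and $p_2$ such that, for $p\geq p_2$ and $1\leq N\leq2^{cp}$,
\[
\frac1N\sum_{n=1}^N\ell_p(x^n)\leq\eps p.
\]
\end{theorem}

\begin{proof}
We may assume that $\eps\leq1$. Let $c$ be the constant of Theorem~\ref{thm-alg}
for $\eps/2$, and put $R=\lceil N/p\rceil$. Apply Theorem~\ref{thm-baker} with
$d=n$, $f=\lfloor\log_2x^n\rfloor$, $H=2p$, and $\beta$ a multiple of $2^{-p}$
nearest to $\sigma(x^n)$. This gives
\[
\ell_p(x^n)\leq C_3\,p\log(3+R)\qquad(1\leq n\leq N),
\]
where $C_3$ depends only on $x$. If $R$ is large, then $pR\leq2N$, and
Theorem~\ref{thm-alg} bounds the mean by
\[
\frac{\eps p}2+2R^{-c/\log\log R}\,C_3\,p\log(3+R).
\]
This is at most $\eps p$ as soon as $R\geq R_1$, for a constant $R_1$ depending on
$x$ and $\eps$. If $R<R_1$, Lemma~\ref{lem-mahler} with $T=R_1$ bounds every term
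by $\eps p$ when $p$ is large.
\end{proof}

\noindent
Two remarks on the scope of these results are in order.
\begin{itemize}
\item The constants are poor. The dimension $k$ of the cubes is of order
  $\eps^{-14}$, and the exponents in Theorems~\ref{thm-alg} and~\ref{thm-unif}
  contain the factor $2^{-k}$. Theorems~\ref{thm-main}, \ref{thm-round}
  and~\ref{thm-mean} also depend on Ridout's theorem, which is ineffective. None
  of our results gives a usable numerical bound for $p=53$.
\item The exceptional exponents depend on $x$. Our results do not bound the worst
  case over all precision-$p$ inputs for a given $n$, and so do not replace the
  searches of~\cite{KLM07,KLLLM10}.
\end{itemize}

\section*{Conclusion}

For a fixed positive rational number $x$ other than a power of $2$, and for almost
all $n$, about $(1+\eps)p+\omega(n)$ correct bits of $x^n$ decide its rounding in
every precision $p$ in which it is not an exact case. The factor $1+\eps$ replaces
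the factor of order $\log(3+n/p)$ given by linear forms in logarithms, and cannot
be lowered below $1$. When $x$ is a floating-point number, LogPower then needs no
extended format for these exponents, provided that $p\geq(1+\eps)\log_2n$.

The probabilistic model suggests more: chains of length $\mathcal O(\log(np))$ for
every $n\geq2$. We cannot prove this, nor even a bound $\eps p+\mathcal O(\log n)$
valid for every $n$.

\end{document}
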